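# Rate-optimal balanced subsampling for generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal subsampling estimators for generalized additive models (GAMs) with a fixed basis approach the full-data estimator at the rate $r^{-1/2}$, where $r$ is the subsample size. We construct a positively weighted subsample with much smaller error bounds, which do not grow with the number of basis functions. We assume a canonical link on the real line, a fixed number of bounded covariates, responses with a bounded second moment, a nondegenerate design, and a full-data fit of bounded Sobolev norm. For fixed positive smoothing parameters, the error is $O_P(r^{-2})$ in the second-order Sobolev norm, simultaneously for all bases. In the fitted values it is $O_P(r^{-4})$ for cubic smoothing splines and for natural cubic splines with any number of equally spaced knots. The rate $r^{-4}$ also holds for every fixed cubic spline basis, with or without a penalty. None of these rates has a logarithmic factor. For smoothing splines, we prove that no weighted subsample improves either rate in the worst case over datasets.

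**Keywords** Balanced sampling · Big data analysis · Penalized splines · Optimal rates

## 1 Introduction

A large dataset is seldom fitted only once, since an analyst will usually compare several bases and many smoothing parameters. A weighted subsample makes these fits cheaper. Its value depends on how quickly the subsample fit approaches the fit to all $n$ observations as the subsample size $r$ grows.

Much of the literature draws observations independently and optimizes their probabilities. Wang et al. (2018) do so for logistic regression and Ai et al. (2021) for generalized linear models. Li et al. (2025) treat GAMs. For a fixed basis, their Theorems 5 and 6 state that the two-stage optimal estimator differs from the full-data estimator by an asymptotically normal error of order $r^{-1/2}$. Han et al. (2026) consider partially linear additive Cox models. Vayness and Sangnier (2026) obtain root-$r$ limit theorems in reproducing kernel Hilbert spaces, for a penalty with a positive limit.

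Other methods make more use of the full data. Zhang et al. (2023) select subsamples resembling orthogonal arrays for additive models, and Wang et al. (2026) reduce the asymptotic variance by stratification. In fixed dimension, the one-step correction of Su and Wang (2024) has error of order $r^{-1}+n^{-1/2}$. Errors of roughly order $r^{-1}$ are also obtained by Karnin and Liberty (2019) for the logistic loss and by Gong et al. (2024) for ridge regression with a finite-rank kernel. With a fixed number of coefficients, polynomial moments can be more accurate still (Huggins et al. 2017), and are exact for least squares (Maalouf et al. 2019). The number of moments, however, grows with the basis.

The closest tools come from positive quadrature. Turner et al. (2021) use moment matching to compress density estimators. Hayakawa et al. (2022) and Neumayer et al. (2026) construct positive rules with fast rates in Hilbert spaces of functions. With $d$ covariates, a GAM likelihood can be embedded in a tensor-product Sobolev space. But on the unit ball of such a space of order $s$, no rule has error of smaller order than $r^{-s}(\log r)^{(d-1)/2}$, even for Lebesgue measure (Dũng et al. 2018). A bound over that ball therefore cannot give the rates proved here when $d\ge2$.

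This paper determines the optimal worst-case subsampling rates for GAMs whose basis may be arbitrarily large. Under Assumptions 1–3 below, with $d$ fixed, we prove the following.

1. One subsample gives Sobolev error $O_P(r^{-2})$ for all bases simultaneously, with explicit dependence on the smoothing parameters (Theorem 2).
2. The error in the fitted values is $O_P(r^{-4})$ for fixed cubic spline or polynomial bases. For smoothing parameters bounded away from zero, the same rate holds for smoothing splines and uniformly over natural cubic splines with equally spaced knots (Theorem 3).
3. For smoothing splines, both rates are worst-case optimal among all weighted subsamples (Theorem 4).

The main new ingredient is a quadrature bound without logarithmic loss for products of univariate functions, valid for an arbitrary empirical measure (Theorem 1).

Several techniques are borrowed. Exact balancing comes from survey sampling (Deville and Tillé 2004), and the reweighting of whole groups from recombination (Litterer and Lyons 2012; Maalouf et al. 2019). Our random projection is the partial coloring step of Rothvoss (2017). Our index set is modeled on energy-based sparse grids (Bungartz and Griebel 2004). The passage from $r^{-2}$ to $r^{-4}$ adapts the Aubin–Nitsche duality argument from finite elements.

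Section 2 presents the method and its error bounds. Section 3 gives the lower bounds, and Section 4 discusses limitations. The lemmas and theorems are proved in the Appendix.

## 2 Balanced subsampling method for GAM

### 2.1 Generalized additive models

The data are $\mathcal F_n=\{(x_i,y_i)\}_{i=1}^n$, where $x_i=(x_{i1},\dots,x_{id})$ contains both the parametric and the nonparametric covariates. Unless stated otherwise, probabilities are conditional on $\mathcal F_n$. For a variable $F$ and weights $w$, write
$$P_nF=\frac1n\sum_iF_i,\qquad P_wF=\sum_iw_iF_i,\qquad D=P_w-P_n,\qquad \|F\|_n^2=P_nF^2 .$$

Let $\mathcal H$ be the Hilbert space of additive functions $\eta(x)=\sum_jf_j(x_j)$ with $f_j\in H^2[0,1]$, where
$$J_j(\eta)=\int_0^1(f_j'')^2,\qquad \|\eta\|_{\mathcal H}^2=\int_{[0,1]^d}\eta^2+\sum_jJ_j(\eta).$$
Identifiability constraints only move constants between components, so we work with $\eta$ itself. If $f_2,\dots,f_d$ are centered to have integral zero, the univariate Sobolev inequality gives
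$$\sup|f_j|+\sup|f_j'|\le C_d\|\eta\|_{\mathcal H},\qquad j=1,\dots,d. \tag{1}$$

A *model* consists of a cumulant function $\psi\in C^\infty(\mathbb R)$ with $\psi''>0$, a closed linear subspace $V\subseteq\mathcal H$, and smoothing parameters $\lambda_j\ge0$. This covers Gaussian, logistic and Poisson regression. Typically $V$ is the span of the basis functions, with linear components for the parametric covariates. The choice $V=\mathcal H$ gives smoothing splines. The weighted penalized log-likelihood is
$$l_w(\eta)=P_w\{y\eta-\psi(\eta)\}-\frac12\sum_j\lambda_jJ_j(\eta),\qquad \eta\in V. \tag{2}$$
The full-data estimator $\widehat\eta$ maximizes (2) with $w_i=1/n$. Up to a constant factor, our $\lambda_j$ is that of Li et al. (2025) divided by $n$.

**Assumption 1** All $x_i$ lie in $[0,1]^d$, and $\|y\|_n\le B$.

**Assumption 2** For some $\rho\in(0,1]$ and all $h\in V$, we have $\|h\|_n^2+\sum_j\lambda_jJ_j(h)\ge\rho\|h\|_{\mathcal H}^2$.

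**Assumption 3** The estimator $\widehat\eta$ exists, and $\|\widehat\eta\|_{\mathcal H}\le R$.

The covariates may be discrete or dependent, and the model need not be correct. Assumption 2 holds in two standard situations.

*Fixed basis.* Suppose that $V$ is fixed and finite-dimensional, and that the eigenvalues of its empirical Gram matrix are bounded away from zero. Then $\rho$ can be taken constant, for all $\lambda_j\ge0$.

*Arbitrary basis.* Suppose that the empirical Gram matrix of $(1,x_1,\dots,x_d)$ has smallest eigenvalue at least $\kappa>0$, and that $\lambda_j\ge\lambda>0$ for each nonparametric covariate. Then, for every $V$, one may take
$$\rho=c(d,\kappa)\min(1,\lambda). \tag{3}$$
Indeed, $h$ differs from its linear Taylor polynomial at the origin by at most $\{d\sum_jJ_j(h)\}^{1/2}$. The coefficient vector of that polynomial therefore has norm at most $\kappa^{-1/2}[\|h\|_n+\{d\sum_jJ_j(h)\}^{1/2}]$, which gives (3).

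### 2.2 A general balancing method

Fix probability measures $\nu_1,\dots,\nu_d$ on $[0,1]$, and let $\mu_j$ be Lebesgue measure plus $\nu_j$. The default is the empirical distribution of covariate $j$. The choice matters only in Theorem 3.

Let $k_{ij}\in\{0,\dots,n-1\}$ be the rank of $x_{ij}$ within covariate $j$, with ties broken arbitrarily, and put
$$u_{ij}=\tfrac13\{k_{ij}/n+\mu_j([0,x_{ij}])\}\in[0,1).$$
The *cells* of covariate $j$ at level $\ell\ge0$ are the nonempty level sets of the map $i\mapsto\lfloor2^\ell u_{ij}\rfloor$. They form nested partitions of the observations into at most $2^\ell$ sets of consecutive ranks. If $A^-$ and $A^+$ are the smallest and largest values of $x_{ij}$ in such a cell $A$, then
$$(|A|-1)/n+\mu_j((A^-,A^+])<3\cdot2^{-\ell}. \tag{4}$$
Hence the local monomials
$$p_{A,k}(i)=1\{i\in A\}\,\{2^\ell(x_{ij}-A^-)\}^k,\qquad k=0,1,2,3,$$
are bounded by 27.

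For $\boldsymbol\ell=(\ell_1,\dots,\ell_d)$, let $|\boldsymbol\ell|=\sum_j\ell_j$. Let $\sigma(\boldsymbol\ell)$ be the second largest entry, counting multiplicity, with $\sigma=0$ when $d=1$. Define
$$\mathcal I_L=\{\boldsymbol\ell:\ |\boldsymbol\ell|+\sigma(\boldsymbol\ell)/16\le L\}.$$
The *balancing variables at resolution* $L$ are:

- the products $\prod_jp_{A_j,k_j}$, where $A_j$ is a cell of covariate $j$ at level $\ell_j$ and $\boldsymbol\ell\in\mathcal I_L$;
- the variables $y\,p_{A,k}$, where $A$ is any cell of level at most $L$;
- the variable $y^2$.

These families increase with $L$, and their size is at most
$$N_L=4^d\sum_{\boldsymbol\ell\in\mathcal I_L}2^{|\boldsymbol\ell|}+4d(2^{L+1}-1)+1 .$$
Throughout Section 2, $r$ is an integer with $8N_0\le r<n$.

> **Algorithm 1: Balanced subsampling for GAM**
>
> **Subsampling.** Start with $w_i=1/n$. While the number $S$ of positive weights exceeds $r$, perform the following round.
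>
> 1. Set $M=\lfloor r\{1+\log(S/r)\}\rfloor$ and $m=\lceil M/2\rceil$. Let $L$ be the largest integer with $N_L\le M/8$.
> 2. Split the $S$ observations into $M$ groups whose sizes differ by at most one. Let $G_1,\dots,G_m$ be the groups of smallest total weight.
> 3. Let $E$ be the space of $\xi\in\mathbb R^m$ such that $\sum_q\xi_q\sum_{i\in G_q}w_iF_i=0$ for every balancing variable $F$ at resolution $L$.
> 4. Draw $\gamma\sim N(0,I_m)$, and let $\xi$ be the Euclidean projection of $4\gamma$ onto $E\cap[-1,1]^m$. Redraw until at least $m/8$ coordinates of $\xi$ equal $-1$.
> 5. Replace $w_i$ by $(1+\xi_q)w_i$ for $i\in G_q$ and $q\le m$.
>
> **Estimation.** For any model, let $\breve\eta$ maximize (2) with the final weights.

The first lemma shows that the projection removes many groups while fluctuating no more than a multiple of a Gaussian vector.

**Lemma 1** *Let $E\subseteq\mathbb R^m$ be a subspace of codimension at most $m/4$. Let $\gamma\sim N(0,I_m)$, and let $\xi$ be the projection of $4\gamma$ onto $E\cap[-1,1]^m$. With probability at least $1/7$, at least $m/8$ coordinates of $\xi$ equal $-1$. Moreover, $\mathrm E\,\Phi(\xi)\le2\pi\,\mathrm E\,\Phi(\gamma)$ for every seminorm $\Phi$.*

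To measure the remaining imbalance, let $s\in\{2,4\}$. Consider complex-valued $g\in C^{s-2}[0,1]$ for which $g^{(s-2)}$ is absolutely continuous and its derivative has a version
$$g^{(s-1)}(t)=g^{(s-1)}(0)+\int_{(0,t]}\varphi\,d\mu_j .$$
Set $\|g\|_{s,j}=\sum_{k<s}\sup|g^{(k)}|+\|\varphi\|_{L^2(\mu_j)}$, taking the infimum over such representations. For $s=4$, this class contains the cubic splines whose knots are atoms of $\nu_j$. For $v\in\mathbb R^n$, define the seminorm
$$[v]_s=\sup\Big|\sum_iv_i\prod_jg_j(x_{ij})\Big|+\max_j\sup\Big|\sum_iv_iy_ig_j(x_{ij})\Big|,$$
where the suprema are over $\|g_j\|_{s,j}\le1$. For the final weights, let $\Delta_s=[w-n^{-1}\mathbf 1]_s$.

**Theorem 1** *Under Assumption 1, Algorithm 1 terminates almost surely. It returns nonnegative weights that sum to one, at most $r$ of which are nonzero, and*
$$\mathrm E\,\Delta_s\le C_d(1+B)\,r^{-s},\qquad s=2,4,$$
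*where $C_d$ depends only on $d$.*

The term $\sigma(\boldsymbol\ell)/16$ in $\mathcal I_L$ is what removes the logarithms. It discards levels that are fine in two or more covariates, leaving $O(2^L)$ constraints. At a discarded level, the error of a product is controlled by the operator norm of a random matrix. That norm is small enough to make up for the missing constraints.

The algorithm needs no pilot fit. Each round removes at least $1/32$ of the remaining observations, and each observation has $O(\log^dn)$ nonzero balancing variables. Given the values $\mu_j([0,x_{ij}])$, the cost for fixed $d$ is therefore $O(n\log^dn)$ operations plus an expected $O(\log n)$ convex quadratic programs. Each program has at most $r(1+\log n)$ variables and is assumed to be solved exactly.

### 2.3 The balanced subsampling estimator

For an additive function, let $\|\eta\|_{(s)}$ be the infimum of $\sum_j\|f_j\|_{s,j}$ over its real decompositions. Since $\mu_j$ dominates Lebesgue measure, (1) gives
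$$\|\eta\|_{(2)}\le C_d\|\eta\|_{\mathcal H}. \tag{5}$$
The next lemma connects products with the likelihood.

**Lemma 2** *Let $s\in\{2,4\}$ and $\chi\in C^\infty(\mathbb R)$. Let $\eta,h_1,h_2$ be real additive functions of finite $\|\cdot\|_{(s)}$ norm. Then*
$$|D\{\chi(\eta)h_1h_2\}|\le C\Delta_s\|h_1\|_{(s)}\|h_2\|_{(s)},\qquad |D(yh_1)|\le\Delta_s\|h_1\|_{(s)},$$
*where $C$ depends only on $d$, $\chi$ and an upper bound for $\|\eta\|_{(s)}$.*

For $\delta\in(0,1)$, let $\mathcal E_\delta$ be the event
$$r^2\Delta_2+r^4\Delta_4\le2C_d(1+B)/\delta,$$
with $C_d$ from Theorem 1. By Markov's inequality, it has probability at least $1-\delta$.

**Theorem 2** *Let Assumption 1 hold. On $\mathcal E_\delta$, the following is true simultaneously for all models satisfying Assumptions 2 and 3, with $C$ depending only on $d,\psi,B,R$. If $\rho r^2\ge C/\delta$, then $\breve\eta$ exists, is unique, and satisfies*
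$$\|\breve\eta-\widehat\eta\|_{\mathcal H}\le\frac{C}{\delta\rho r^2},\qquad \|\breve\eta-\widehat\eta\|_n\le\frac{C}{\delta\rho^{1/2}r^2}.$$

Neither $n$ nor $\dim V$ enters these bounds. Because they are simultaneous, the basis and the smoothing parameters may be chosen after the subsample is drawn.

Theorem 2 also allows vanishing penalties. Consider random datasets for which $B$, $R$ and $1/\kappa$ are bounded in probability, and suppose that $\lambda_j\ge cn^{-4/5}$. Substituting (3) shows that, for any sequence of bases,
$$r/n^{2/5}\to\infty\quad\Longrightarrow\quad\|\breve\eta-\widehat\eta\|_n=o_P(n^{-2/5}). \tag{6}$$
The subsampling error is then negligible relative to the usual full-data rate $n^{-2/5}$ for twice differentiable components (Stone 1986).

For cubic splines the fitted values converge faster. We consider two settings.

**(a) Any number of knots.** The space $V$ consists of all sums whose $j$th component is a natural cubic spline with given knots $t_{j1}<\dots<t_{jK_j}$ in $[0,1]$, where $K_j\ge2$. A parametric covariate corresponds to the two knots $0$ and $1$. Assume that $\lambda_j\ge\lambda_0>0$ whenever $K_j>2$. Let $b_{jk}$ be the natural spline equal to one at $t_{jk}$ and zero at the other knots, and assume that
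$$\max_{i,j}\sum_k|b_{jk}(x_{ij})|\le\Lambda .$$
Let $\nu_j$ be supported on the knots, with mass at $t_{jk}$ proportional to $P_n|b_{jk}(x_j)|$.

**(b) A fixed basis.** The space $V$ is fixed and finite-dimensional, and its components are cubic splines or polynomials. The $\lambda_j\ge0$ are arbitrary. The measure $\nu_j$ is uniform on the knots of component $j$, and arbitrary if there are none.

**Theorem 3** *Suppose that the conditions of Theorem 2 hold in setting (a) or (b). Then, on $\mathcal E_\delta$,*
$$\|\breve\eta-\widehat\eta\|_n\le C\delta^{-2}r^{-4}.$$
*The constant depends only on $d,\psi,B,R,\rho$, together with $\lambda_0,\Lambda$ in setting (a) and $V$ in setting (b).*

Setting (a) covers smoothing splines. Natural spline interpolation at the observed values preserves the likelihood and does not increase the penalty (Green and Silverman 1994, Chapter 2). Both estimators therefore lie in the natural spline space with those knots. Here $\Lambda=1$ and $\nu_j$ is the default measure.

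It also covers equally spaced knots from $0$ to $1$, with $\Lambda=5/2$. For spacing $\tau$ and knot values bounded by one, the tridiagonal spline equations give $|f''|\le12\tau^{-2}$. The spline is then within $3/2$ of its piecewise linear interpolant.

Setting (b) is the fixed-basis regime of Li et al. (2025). If the Gram matrix has eigenvalues bounded away from zero, the coefficient vectors satisfy
$$\breve\beta-\widehat\beta=O_{P|\mathcal F_n}(r^{-4}),$$
in place of their $O_{P|\mathcal F_n}(r^{-1/2})$. In particular, $\breve\beta$ inherits any root-$n$ limit distribution of $\widehat\beta$ once $r/n^{1/8}\to\infty$.

## 3 Optimality of the rates

The following lower bound applies to every rule for selecting and weighting observations, including rules that know $\widehat\eta$. Its condition on $\psi$ holds for Gaussian, logistic and Poisson regression.

**Theorem 4** *Suppose that $\psi'(\theta_0)=1/2$ for some $\theta_0$. There are $c,C>0$, depending only on $d$ and $\psi$, with the following property. For all positive integers $r$ and $a$, there is a dataset of size $n=20ra\,2^{d-1}$, with responses in $\{0,1\}$, such that for $V=\mathcal H$ and every common smoothing parameter $\lambda\in[Cr^{-2},1]$:*

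1. *Assumptions 1–3 hold with $B=1$, $\rho=c\lambda$ and $R=|\theta_0|+1$.*
2. *If $\eta$ maximizes (2) for some weights with at most $r$ nonzero entries and some positive smoothing parameters, then*
$$\|\eta-\widehat\eta\|_{\mathcal H}\ge\frac{c}{\lambda r^2},\qquad \|\eta-\widehat\eta\|_n\ge\frac{c}{\lambda r^4}.$$

Thus the Sobolev bound of Theorem 2 is sharp jointly in $r$ and $\rho$. For fixed $\lambda$, the bound of Theorem 3 is sharp in setting (a).

## 4 Conclusions

Under Assumptions 1–3 and with fixed positive smoothing parameters, the optimal worst-case subsampling rates for smoothing spline GAMs are $r^{-2}$ in the Sobolev norm and $r^{-4}$ in the fitted values. Balanced subsampling attains both for every fixed number of covariates.

The results concern rates, and we report no numerical experiments. The constants and the minimal size $8N_0$ grow rapidly with $d$. The quadratic programs cost more than independent sampling, and we do not claim that the method is cheaper than a single full-data fit at the size in (6). We have not shown that this size is necessary. Finally, the lower bound does not apply to a fixed basis, for which faster rates are possible.

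## Appendix A Proofs

Constants $c,C>0$ may change between occurrences. Their dependence is as stated in the result being proved.

**Proof of Lemma 1** Write $\xi=\xi(\gamma)$. This map is Lipschitz and odd, so $\mathrm E\xi=0$.

Let $F$ be a face of the polytope $E\cap[-1,1]^m$. The points that project into its relative interior form a convex set, namely that relative interior plus the normal cone of $F$. On this set, the projection agrees with the projection onto the affine hull of $F$. There are finitely many faces, and boundaries of convex sets are null. Hence the derivative of $\xi$ is almost everywhere $4\Pi(\gamma)$, where $\Pi(\gamma)$ is the orthogonal projector onto
$$\{v\in E:\ v_q=0\text{ for all }q\in T\},\qquad T=\{q:|\xi_q|=1\}.$$

Gaussian integration by parts, used as in Meyer and Woodroofe (2000), gives
$$4(3m/4-\mathrm E|T|)\le4\,\mathrm E\operatorname{tr}\Pi=\mathrm E\langle\gamma,\xi\rangle\le\mathrm E\sum_q|\gamma_q|\le0.8\,m .$$
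Thus $\mathrm E|T|\ge m/2$. By symmetry, the number of coordinates equal to $-1$ has mean at least $m/4$. Since it is at most $m$, it is at least $m/8$ with probability at least $1/7$.

For the second claim we use the Maurey–Pisier argument (Pisier 1986). Let $\gamma'$ be an independent copy of $\gamma$, and put $\gamma_t=\gamma\sin t+\gamma'\cos t$. For each $t$, the vectors $\gamma_t$ and $\dot\gamma_t$ are independent and standard normal. Jensen's inequality and the chain rule give
$$\mathrm E\Phi(\xi)\le\mathrm E\Phi\{\xi(\gamma)-\xi(\gamma')\}\le4\int_0^{\pi/2}\mathrm E\Phi\{\Pi(\gamma_t)\dot\gamma_t\}\,dt .$$
For a fixed orthogonal projector $\Pi$, we have $\Pi\gamma=\mathrm E(\gamma\mid\Pi\gamma)$, so $\mathrm E\Phi(\Pi\gamma)\le\mathrm E\Phi(\gamma)$. Conditioning on $\gamma_t$ finishes the proof. □

**Proof of Theorem 1**

*Step 1: the rounds.* At most $d(b+1)^{d-1}$ vectors $\boldsymbol\ell$ have $\sigma(\boldsymbol\ell)=b$ and a given value of $|\boldsymbol\ell|$. Indeed, such a vector is determined by the position of a largest entry and by the other entries, which are at most $b$. Consequently
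$$\sum_{\boldsymbol\ell\in\mathcal I_L}2^{|\boldsymbol\ell|}\le2d\sum_{b\ge0}(b+1)^{d-1}2^{L-b/16}\le C2^L,$$
and $2^L\le N_L\le C2^L$. In every round, therefore,
$$cM\le2^L\le M,\qquad r\le M\le S\le n. \tag{7}$$

The codimension of $E$ is at most $M/8\le m/4$, so Lemma 1 applies and each draw is accepted with probability at least $1/7$. Given the earlier rounds, the accepted vector satisfies
$$\mathrm E\Phi(\xi)\le14\pi\,\mathrm E\Phi(\gamma) \tag{8}$$
for every seminorm $\Phi$, where $\gamma$ denotes an unconditioned standard normal vector. Each round removes at least $(M/16)\,S/(2M)=S/32$ observations. This proves termination.

The weights remain nonnegative. They sum to one, since the constant $1$ is a balancing variable. Each of the $m$ lightest groups thus has weight at most $1/(M-m+1)\le2/M$.

The resolution never increases. Hence, at the start of a round, $P_w$ and $P_n$ agree on all balancing variables at the current resolution $L$. These include $y^2$ and the indicators of all cells of level at most $L$. By (4), (7) and nesting,
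$$P_wy^2\le B^2,\qquad \sum_{i\in A}w_i\le4\cdot2^{-\min(\ell,L)}\quad\text{for every cell $A$ of level }\ell. \tag{9}$$

*Step 2: a multiscale expansion.* Fix $j$ and $g$ with $\|g\|_{s,j}\le1$. If observation $i$ lies in the level-$\ell$ cell $A$, let $T_\ell g(i)$ be the Taylor polynomial of $g$ of degree $s-1$ at $A^-$, evaluated at $x_{ij}$. Put $Q_0=T_0$ and $Q_\ell=T_\ell-T_{\ell-1}$. By (4), cells are singletons when $2^\ell\ge3n$. Thus $g(x_{ij})=\sum_\ell Q_\ell g(i)$, and the sum is finite.

Write $Q_\ell g=\sum_A\sum_{k<s}c_{A,k}p_{A,k}$. For $\ell\ge1$, let $\bar A$ be the parent of $A$. Taylor's formula gives
$$c_{A,k}=\frac{2^{-\ell k}}{k!\,(s-1-k)!}\int_{(\bar A^-,A^-]}(A^--u)^{s-1-k}\varphi(u)\,d\mu_j(u).$$
By (4) and the Cauchy–Schwarz inequality,
$$|c_{A,k}|^2\le C2^{-(2s-1)\ell}\int_{(\bar A^-,\bar A^+]}|\varphi|^2d\mu_j .$$
The intervals $(\bar A^-,\bar A^+]$ of different parents are disjoint, and each parent has at most two children. With $\alpha=s-1/2$, we obtain
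$$\Big(\sum_A|c_{A,k}|^2\Big)^{1/2}\le C2^{-\alpha\ell}. \tag{10}$$
For $\ell=0$, this follows directly from the definition of the norm.

*Step 3: products in one round.* Condition on the earlier rounds, and let $w$ be the current weights. The change of weights is $v_i=w_i\xi_q$ for $i\in G_q$, $q\le m$, and $v_i=0$ otherwise. Expand
$$\prod_jg_j=\sum_{\boldsymbol\ell}\prod_jQ_{\ell_j}g_j .$$
The terms with $\boldsymbol\ell\in\mathcal I_L$ are linear combinations of balancing variables, so $v$ annihilates them.

Fix $\boldsymbol\ell\notin\mathcal I_L$ and degrees $k_1,\dots,k_d<s$. We form matrices whose rows are indexed by the cells of a covariate with largest level. Their columns are indexed by tuples of cells of the other covariates, with a single column if $d=1$. Let $A_j(i)$ be the level-$\ell_j$ cell of covariate $j$ containing $i$. With $\mathbf e$ denoting coordinate vectors, set
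$$U_q=\sum_{i\in G_q}w_i\Big\{\prod_jp_{A_j(i),k_j}(i)\Big\}\,\mathbf e_{\mathrm{row}(i)}\mathbf e_{\mathrm{col}(i)}^\top .$$
The corresponding part of $\sum_iv_i\prod_jg_j(x_{ij})$ is a bilinear form in the matrix $\sum_q\xi_qU_q$. One argument is a coefficient vector from (10), and the other is the tensor product of the remaining ones. Uniformly in the $g_j$, this part has modulus at most
$$C2^{-\alpha|\boldsymbol\ell|}\Big\|\sum_q\xi_qU_q\Big\|_{\rm op}. \tag{11}$$

For a real vector $z$, the triangle and Cauchy–Schwarz inequalities give
$$\|U_q^\top z\|^2\le C\Big(\sum_{i\in G_q}w_i|z_{\mathrm{row}(i)}|\Big)^2\le\frac CM\sum_{i\in G_q}w_iz_{\mathrm{row}(i)}^2 .$$
Thus $0\preceq\sum_qU_qU_q^\top\preceq(C/M)W$, where $W$ is the diagonal matrix of total row weights. The same holds for $\sum_qU_q^\top U_q$ with the column weights.

The observations in any one row or column lie in a single cell of level $b=\sigma(\boldsymbol\ell)$. By (9), their total weight is at most $4\cdot2^{-\min(b,L)}$. The row weights sum to one, and so do the column weights. In the Frobenius norm, therefore,
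$$\Big\|\sum_qU_qU_q^\top\Big\|_F^2+\Big\|\sum_qU_q^\top U_q\Big\|_F^2\le CM^{-2}2^{-\min(b,L)} .$$

Let $Z=\sum_q\gamma_qU_q$. The Gaussian fourth-moment formula and the inequality $\operatorname{tr}(X^2)\le\operatorname{tr}(XX^\top)$ give
$$\begin{aligned}\mathrm E\|Z\|_{\rm op}^4\le\mathrm E\operatorname{tr}\{(ZZ^\top)^2\}&=\Big\|\sum_qU_qU_q^\top\Big\|_F^2+\Big\|\sum_qU_q^\top U_q\Big\|_F^2+\sum_{q,q'}\operatorname{tr}\{(U_qU_{q'}^\top)^2\}\\&\le\Big\|\sum_qU_qU_q^\top\Big\|_F^2+2\Big\|\sum_qU_q^\top U_q\Big\|_F^2 .\end{aligned}$$
By (8), the expectation of (11) is at most $CM^{-1/2}2^{-\alpha|\boldsymbol\ell|}2^{-\min(b,L)/4}$.

We now sum over the degrees and over $\boldsymbol\ell\notin\mathcal I_L$, using the count in Step 1. Such levels satisfy both $|\boldsymbol\ell|>L-b/16$ and $|\boldsymbol\ell|\ge2b$. The total is at most
$$CM^{-1/2}\Big\{\sum_{b\le L}(b+1)^{d-1}2^{-\alpha(L-b/16)-b/4}+\sum_{b>L}(b+1)^{d-1}2^{-2\alpha b}\Big\}.$$
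Since $\alpha/16\le7/32<1/4$, this is at most $CM^{-1/2}2^{-\alpha L}$, which is at most $CM^{-s}$ by (7).

*Step 4: responses in one round.* In $\sum_iv_iy_ig(x_{ij})$, the levels $\ell\le L$ contribute zero. For $\ell>L$ and $k<s$, let $z_q$ be the vector with entries $\sum_{i\in G_q}w_iy_ip_{A,k}(i)$, indexed by the level-$\ell$ cells $A$. By (9),
$$\mathrm E\Big\|\sum_q\gamma_qz_q\Big\|^2=\sum_q\|z_q\|^2\le C\sum_q\Big(\sum_{i\in G_q}w_i|y_i|\Big)^2\le CB^2/M .$$
By (8) and (10), the expected supremum over $g$ is at most $CBM^{-1/2}\sum_{\ell>L}2^{-\alpha\ell}\le CBM^{-s}$. Summing over $j$ and adding Step 3, we find
$$\mathrm E([v]_s\mid\text{earlier rounds})\le C(1+B)M^{-s}.$$

*Step 5: all rounds.* A round followed by exactly $t$ further rounds starts with $S>r(32/31)^t$, so it has $M\ge r(1+t/32)/2$. Along every run of the algorithm, the sum of $M^{-s}$ over the rounds is therefore at most $Cr^{-s}$. Whether a round takes place, and its value of $M$, are determined by the earlier rounds. The triangle inequality and iterated expectation now give
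$$\mathrm E\Delta_s\le C(1+B)\,\mathrm E\sum_{\rm rounds}M^{-s}\le C(1+B)r^{-s}.\qquad\square$$

**Proof of Lemma 2** The bound for $D(yh_1)$ follows from the definitions.

For the other bound, let $u$ be bounded with $du=\varphi\,d\mu_j$, and let $G$ be Lipschitz. Then $d(uG)=G\varphi\,d\mu_j+uG'\,dt$, and Lebesgue measure has density at most one with respect to $\mu_j$. If $\|g\|_{s,j}$ is finite, the derivatives of $g$ of order at most $s-2$ are Lipschitz. Applying these observations to the $(s-1)$th derivative given by the product and chain rules yields
$$\|g\tilde g\|_{s,j}\le C\|g\|_{s,j}\|\tilde g\|_{s,j},\qquad \|e^{\mathrm itf}\|_{s,j}\le C(1+|t|)^s(1+\|f\|_{s,j})^s \tag{12}$$
for real $f$ and $t$.

Suppose that $\|\eta\|_{(s)}\le R'$, and choose a decomposition with $\sum_j\|f_j\|_{s,j}\le R'+1$. Multiply $\chi$ by a smooth compactly supported function equal to one on $[-R'-1,R'+1]$. Fourier inversion gives a rapidly decreasing function $\zeta$ such that
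$$\chi(\eta(x))=\int_{\mathbb R}\zeta(t)\prod_je^{\mathrm itf_j(x_j)}\,dt .$$
After multiplication by $h_1h_2$, the integrand is a sum of $d^2$ products of univariate functions. By (12),
$$|D\{\chi(\eta)h_1h_2\}|\le C\Delta_s\|h_1\|_{(s)}\|h_2\|_{(s)}\int|\zeta(t)|(1+|t|)^{sd}dt,$$
and the integral is finite. □

**Proof of Theorem 2** The function $l_w$ is concave and continuous on $V$, and hence weakly upper semicontinuous. It attains its maximum over the closed unit ball around $\widehat\eta$ at some point $\widehat\eta+e$. The derivative of $t\mapsto l_w(\widehat\eta+te)$ at $t=1$ is nonnegative. Subtracting the full-data score equation gives
$$P_n[\{\psi'(\widehat\eta+e)-\psi'(\widehat\eta)\}e]+\sum_j\lambda_jJ_j(e)\le D[\{y-\psi'(\widehat\eta+e)\}e].$$
By (1), all functions in the ball take values in a fixed compact interval, on which $\psi''\ge c$. Apply Assumption 2 on the left. On the right, apply (5) and Lemma 2 with $h_2=1$. This gives
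$$\rho\|e\|_{\mathcal H}^2\le\|e\|_n^2+\sum_j\lambda_jJ_j(e)\le C\Delta_2\|e\|_{\mathcal H}.$$
It follows that
$$\|e\|_{\mathcal H}\le C\Delta_2/\rho,\qquad \|e\|_n\le C\Delta_2/\rho^{1/2}. \tag{13}$$
On $\mathcal E_\delta$, the condition on $\rho r^2$, with a large enough constant, gives $\|e\|_{\mathcal H}<1$. The maximizer is then interior, and by concavity it is global.

By Lemma 2 and the same condition, every nonzero $h\in V$ satisfies
$$P_wh^2+\sum_j\lambda_jJ_j(h)\ge(\rho-C\Delta_2)\|h\|_{\mathcal H}^2>0 .$$
Thus $l_w$ is strictly concave and its maximizer is unique. The stated bounds follow from (13). The argument uses the subsample only through $\Delta_2$ and the nonnegativity of $w$, so it applies to all models simultaneously. □

**Proof of Theorem 3** Put $e=\breve\eta-\widehat\eta$ and $\omega=\int_0^1\psi''(\widehat\eta+te)\,dt$, so that $c\le\omega\le C$. For $h,v\in V$ with components $h_j,v_j$, define
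$$\mathcal A(h,v)=P_n(\omega hv)+\sum_j\lambda_j\int h_j''v_j'' .$$
Subtracting the two score equations gives
$$\mathcal A(e,v)=D[\{y-\psi'(\breve\eta)\}v],\qquad v\in V. \tag{14}$$
By Assumption 2, $\mathcal A$ is positive definite on the finite-dimensional space $V$. Let $h\in V$ solve $\mathcal A(h,v)=P_n(ev)$ for all $v\in V$. Taking $v=h$ gives
$$\|h\|_n\le C\|e\|_n,\qquad\|h\|_{\mathcal H}\le C\|e\|_n. \tag{15}$$
We claim that
$$\|\widehat\eta\|_{(4)}\le C,\qquad\|h\|_{(4)}\le C\|e\|_n. \tag{16}$$

In setting (b), $\|\cdot\|_{(4)}$ is finite on $V$, so (16) follows from (15) and Assumption 3 by equivalence of norms.

In setting (a), consider any $\eta=\sum_jf_j\in V$, centered as in (1), and any $\varepsilon\in\mathbb R^n$ such that
$$\sum_j\lambda_j\int f_j''v_j''=P_n(\varepsilon v)\qquad\text{for all }v\in V.$$
Components with $K_j=2$ are linear and are controlled by (1). For $K_j>2$, extend $f_j$ linearly beyond its extreme knots, and let $c_k$ be the jump of $f_j'''$ at $t_{jk}$. Integration by parts gives $\int f_j''v_j''=\sum_kc_kv_j(t_{jk})$. Taking $v=b_{jk}(x_j)$ yields $\lambda_jc_k=P_n(\varepsilon b_{jk})$, and hence
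$$c_k^2\le\lambda_0^{-2}\,P_n|b_{jk}|\;P_n(\varepsilon^2|b_{jk}|).$$
We also have $\mu_j(\{t_{jk}\})\ge P_n|b_{jk}|/\Lambda$. In particular, $c_k=0$ at knots of zero mass. Therefore $df_j'''=\varphi\,d\mu_j$ with
$$\|\varphi\|_{L^2(\mu_j)}^2\le\sum_{k:\,c_k\ne0}\frac{c_k^2}{\mu_j(\{t_{jk}\})}\le\frac{\Lambda}{\lambda_0^2}\sum_kP_n(\varepsilon^2|b_{jk}|)\le\frac{\Lambda^2}{\lambda_0^2}\|\varepsilon\|_n^2 .$$
The knot masses sum to one and $f_j''(0)=0$. The Cauchy–Schwarz inequality thus gives
$$\sup|f_j''|\le\sup|f_j'''|\le\sum_k|c_k|\le\Lambda\lambda_0^{-1}\|\varepsilon\|_n .$$
Together with (1), this shows that $\|\eta\|_{(4)}\le C(\|\eta\|_{\mathcal H}+\|\varepsilon\|_n)$. Apply this bound to $\widehat\eta$ with $\varepsilon=y-\psi'(\widehat\eta)$, and to $h$ with $\varepsilon=e-\omega h$. In view of (15), this proves (16).

Finally, by (14),
$$\|e\|_n^2=\mathcal A(e,h)=D[\{y-\psi'(\widehat\eta)\}h]-\int_0^1D\{\psi''(\widehat\eta+te)\,eh\}\,dt .$$
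Apply Lemma 2 with $s=4$ to the first term and with $s=2$ to the second. By (5), (13), (15) and (16),
$$\|e\|_n^2\le C\Delta_4\|h\|_{(4)}+C\Delta_2\|e\|_{\mathcal H}\|h\|_{\mathcal H}\le C(\Delta_4+\Delta_2^2)\|e\|_n .$$
On $\mathcal E_\delta$, we have $\Delta_4+\Delta_2^2\le C\delta^{-2}r^{-4}$. □

**Proof of Theorem 4** Let $n_1=20ra$, and take the design
$$\{1/n_1,2/n_1,\dots,1\}\times\{0,1\}^{d-1}.$$
Divide the grid of the first covariate into $4r$ consecutive blocks of $5a$ points. Let $y$ be constant on each block, with the pattern $1,0,0,1$ repeated $r$ times. Assumption 1 holds with $B=1$. Under $P_n$, the covariates are independent with variances bounded away from zero, so (3) gives Assumption 2 with $\rho=c\lambda$.

*The full-data fit.* The variable $y-1/2$ is orthogonal under $P_n$ to all functions of $(x_2,\dots,x_d)$. On each period it sums to zero and is symmetric about the center, so it also annihilates linear functions of $x_1$ there. Each period has mass $1/r$ and occupies an interval $I$ of length $1/r$. On $I$, the first component $h_1$ of any $h\in\mathcal H$ is within $r^{-3/2}\|h_1''\|_{L^2(I)}$ of a linear function. Summing over the periods gives
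$$|P_n\{(y-1/2)h\}|\le r^{-5/2}\sum_I\|h_1''\|_{L^2(I)}\le r^{-2}\|h\|_{\mathcal H}.$$

Let $\theta_0+h$ maximize the full-data objective over the unit ball around the constant $\theta_0$. As in the proof of Theorem 2,
$$c\lambda\|h\|_{\mathcal H}^2\le P_n\{(y-1/2)h\},$$
so $\|h\|_{\mathcal H}\le C/(\lambda r^2)$. When $\lambda r^2$ exceeds a large enough constant, the maximizer is interior. It then equals $\widehat\eta$, and $|\psi'(\widehat\eta)-1/2|\le1/4$. This proves the first assertion.

Each residual $y_i-\psi'(\widehat\eta(x_i))$ now has the sign of $y_i-1/2$ and modulus at least $1/4$. For $v\in C_c^\infty(0,1)$, the score equation reads
$$\lambda\int\widehat f_1''v''=P_n[\{y-\psi'(\widehat\eta)\}v(x_1)].$$
Hence the distributional fourth derivative of $\widehat f_1$ on $(0,1)$ is a sum of atoms at the grid points. Each atom has modulus at least $1/(4\lambda n_1)$, and the atoms in a block share one sign.

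*The subsample fit.* The score equation for $\eta$ shows in the same way that its first component is a cubic polynomial between selected values of $x_1$. At least $3r$ blocks contain no selected value. On each such block, the first component $e_1$ of $e=\widehat\eta-\eta$ has the same fourth derivative as $\widehat f_1$.

Put $\tau=a/n_1=1/(20r)$. Each block splits into $a$ disjoint progressions $t,t+\tau,\dots,t+4\tau$. Let $N\ge0$ be the cardinal cubic B-spline supported on $[0,4]$. Its integer translates sum to one, so $\sum_{k=0}^{4a}N(k/a)=a$. On a block without selected values, the Peano formula for the fourth forward difference gives
$$|\nabla_\tau^4e_1(t)|=\tau^3\Big|\int N\Big(\frac{u-t}{\tau}\Big)\,e_1^{(4)}(du)\Big|\ge\frac{\tau^3a}{4\lambda n_1}=\frac{\tau^4}{4\lambda}. \tag{17}$$

With the other covariates held fixed, $\nabla_\tau^4e_1$ is also the fourth difference of $e$ in $x_1$. The squares of its five coefficients sum to 70. The progressions satisfying (17) cover at least three quarters of the observations, so the Cauchy–Schwarz inequality gives
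$$\|e\|_n^2\ge\frac34\cdot\frac1{5\cdot70}\Big(\frac{\tau^4}{4\lambda}\Big)^2\ge\frac{c}{\lambda^2r^8}.$$

A second difference is the integral of $e_1''$ against a tent function of $L^2$ norm at most $\tau^{3/2}$. Hence $|\nabla_\tau^4e_1(t)|\le4\tau^{3/2}\|e_1''\|_{L^2(t,t+4\tau)}$. Using (17) for one progression in each of $3r$ blocks, we obtain
$$\|e\|_{\mathcal H}^2\ge J_1(e)\ge\frac{3r\,\tau^5}{256\lambda^2}\ge\frac{c}{\lambda^2r^4}.\qquad\square$$

## References

Ai, M., Yu, J., Zhang, H., Wang, H.: Optimal subsampling algorithms for big data regressions. Stat. Sin. **31**, 749–772 (2021)

Bungartz, H.-J., Griebel, M.: Sparse grids. Acta Numer. **13**, 147–269 (2004)

Deville, J.-C., Tillé, Y.: Efficient balanced sampling: the cube method. Biometrika **91**, 893–912 (2004)

Dũng, D., Temlyakov, V., Ullrich, T.: Hyperbolic Cross Approximation. Birkhäuser (2018)

Gong, A., Choi, K., Dwivedi, R.: Supervised kernel thinning. arXiv:2410.13749 (2024)

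Green, P.J., Silverman, B.W.: Nonparametric Regression and Generalized Linear Models. Chapman and Hall (1994)

Han, D., Sun, L., Wang, C., et al.: Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599 (2026)

Hayakawa, S., Oberhauser, H., Lyons, T.: Positively weighted kernel quadrature via subsampling. In: Advances in Neural Information Processing Systems (2022)

Huggins, J., Adams, R.P., Broderick, T.: PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In: Advances in Neural Information Processing Systems (2017)

Karnin, Z., Liberty, E.: Discrepancy, coresets, and sketches in machine learning. In: Conference on Learning Theory (2019)

Li, L., Liu, B., Liu, X., Shi, H., Cao, J.: Optimal subsampling for generalized additive models on large-scale datasets. Stat. Comput. **35**, 15 (2025)

Litterer, C., Lyons, T.: High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab. **22**, 1301–1327 (2012)

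Maalouf, A., Jubran, I., Feldman, D.: Fast and accurate least-mean-squares solvers. In: Advances in Neural Information Processing Systems (2019)

Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Ann. Stat. **28**, 1083–1104 (2000)

Neumayer, S., Schäfer, M., Ullrich, T.: Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699 (2026)

Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Lecture Notes in Mathematics, vol. 1206, pp. 167–241. Springer (1986)

Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM J. Comput. **46**, 224–234 (2017)

Stone, C.J.: The dimensionality reduction principle for generalized additive models. Ann. Stat. **14**, 590–606 (1986)

Su, M., Wang, R.: Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446 (2024)

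Turner, P., Liu, J., Rigollet, P.: A statistical perspective on coreset density estimation. In: International Conference on Artificial Intelligence and Statistics (2021)

Vayness, E., Sangnier, M.: Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260 (2026)

Wang, D., Wang, H., Hu, Q.: Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075 (2026)

Wang, H., Zhu, R., Ma, P.: Optimal subsampling for large sample logistic regression. J. Am. Stat. Assoc. **113**, 829–844 (2018)

Zhang, Y., Wang, L., Zhang, X., Wang, H.: Independence-encouraging subsampling for nonparametric additive models. arXiv:2302.13441 (2023)
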